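# The Generalized Weisfeiler-Leman Hierarchy on n-Vertex Hypergraphs Collapses between 4n/11 and 3n/8

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-dimensional generalized Weisfeiler-Leman test (k-GWL) measures the expressivity of high-order hypergraph neural networks. Zhang et al. (2025) proved that its hierarchy is strict. Their separating examples are simple graphs, so the result does not reveal how many levels are useful on hypergraphs of a given size. We determine this number within a factor of $33/32+\varepsilon$. On $n$-vertex hypergraphs of sufficiently large fixed rank, each step from level $3$ to level $(4/11-\varepsilon)n$ strictly increases expressivity. For every fixed rank, level $3n/8+o(n)$ already decides isomorphism. The previous bounds were about $0.0105n$ from below and, for rank $r$, about $(1-1/(2r))n$ from above.

## 1. Introduction

Hypergraph neural networks (HNNs) are commonly compared through the isomorphism tests that bound them. Zhang et al. (2025) introduced k-GWL, with an oblivious variant k-GOWL and a folklore variant k-GFWL. Their main theorem states that dimension $k+1$ is strictly more expressive than dimension $k$.

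The strictness is inherited from the graphs of Cai et al. (1992). The best known versions of these graphs have about $95k$ vertices, and no graphs on fewer than $(20/3-o(1))k$ vertices can replace them (Schneider & Schweitzer, 2025). This leaves open **how long the hierarchy remains strict on hypergraphs with $n$ vertices, and at which level it becomes complete**.

In this paper, we show that the hierarchy has no redundant level before it becomes complete (Theorem 5.1). For large fixed rank, it becomes complete no earlier than $(4/11-\varepsilon)n\approx0.363n$ (Theorem 5.2) and no later than $0.375n+o(n)$ (Theorem 5.3). We do not determine the exact constant.

## 2. Related Work

### 2.1. The WL Dimension of Graphs

Cai et al. (1992) proved that linear dimension is necessary on graphs. Pikhurko et al. (2006) gave the upper bound $(n+1)/2$. Kiefer & Neuen (2024) lowered it to $n/4+o(n)$. Schneider & Schweitzer (2025) obtained $0.15n+o(n)$, with a lower bound of about $0.0105n$. These upper bounds do not extend to hypergraphs, as Theorem 5.2 shows.

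### 2.2. Hypergraph Tests and Their Expressivity

The closest upper bounds concern first-order quantifier depth, which bounds the dimension. They are $(1-1/r)n+2r-1$ for $r$-uniform hypergraphs (Pikhurko et al., 2006) and $(1-1/(2r))n+O(r^2)$ for structures of arity $r$ (Pikhurko & Verbitsky, 2005). Without counting, about $n/2$ variables are needed already on graphs. Theorem 5.3 passes this barrier for every fixed rank. Jiang et al. (2026) and Aivasiliotis et al. (2026) study a different aspect, namely hierarchies indexed by generalized hypertree width.

Several of our tools are borrowed. We use the bijective game of Hella (1996). The lower bound follows the linear-equation method of Cai et al. (1992) and Atserias et al. (2009), with an expansion argument in the style of Ben-Sasson & Wigderson (2001). The upper bound shrinks classes by individualization, as the graph results above do. It also uses algebraic closure from model theory, and it treats a permutation group layer by layer, as Luks (1986) does.

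## 3. Preliminary on the GWL Algorithm

A hypergraph has labeled vertices and a multiset of hyperedges, which are unordered vertex sets. Since k-GWL discards singleton hyperedges, we treat these as part of the labels. The *rank* is the largest size of a hyperedge. For $r\ge2$, let $\mathfrak H(n,r)$ be the class of hypergraphs with $n$ vertices and rank at most $r$.

**k-GOWL** colors tuples $\mathbf s\in V^k$. The initial color records the equalities among the entries, their labels, and the induced sub-hypergraph. The last is the multiset of intersections of size at least two between hyperedges and the entries (Zhang et al., 2025, Appendix C).

A *line* consists of the $n$ tuples obtained by varying one position. In each iteration, every line receives the multiset of colors of its tuples. Every tuple then appends the multiset of colors of its lines to its own color. Two hypergraphs are distinguished if their color histograms ever differ.

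On a class of hypergraphs, $B\preceq A$ means that $A$ distinguishes every pair that $B$ does. We write $B\prec A$ if the converse fails, and $B\cong A$ if it holds.

## 4. The Height of the GWL Hierarchy

The *height* $h(n,r)$ is the least $k\ge3$ such that k-GOWL distinguishes all non-isomorphic members of $\mathfrak H(n,r)$. We ask three research questions.

**RQ1:** Is every step below the height strict?

**RQ2:** How large can hyperedges make the height?

**RQ3:** Which dimension always suffices?

For RQ1, we label the vertices of a hard pair one at a time. For RQ2, we hide equations over $\mathbb F_3$ in iterated wreath products of $\mathrm{Alt}(4)$. Reading a random character of such a group takes a fraction approaching $4/11$ of its points.

For RQ3, we split the hypergraph into pieces with restricted local symmetry groups. Linear equations handle the nilpotent quotients of these groups, at a cost of $3/8$ per vertex. The remaining layers cost only $o(n)$.

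## 5. Theoretical Properties

The proofs appear in Appendix A.

**Theorem 5.1.** *For $3\le k<h(n,r)$, we have k-GOWL $\prec$ (k+1)-GOWL on $\mathfrak H(n,r)$.*

**Theorem 5.2.** *For every $\varepsilon>0$ there is $r_0$ such that $h(n,r)\ge(4/11-\varepsilon)n$ for all $r\ge r_0$ and all large $n$.*

**Theorem 5.3.** *For every fixed $r$, we have $h(n,r)\le 3n/8+o(n)$.*

For fixed $r\ge r_0$ and large $n$, the hierarchy on $\mathfrak H(n,r)$ is therefore

$$
3\text{-GOWL}\prec4\text{-GOWL}\prec\cdots\prec h\text{-GOWL}\cong\text{isomorphism},\qquad \frac4{11}-\varepsilon\le\frac hn\le\frac38+\varepsilon .
$$

Equivalently, for large $k$, the smallest hypergraphs of rank at most $r$ that separate levels $k$ and $k+1$ have between $(8/3-o(1))k$ and $(11/4+O(\varepsilon))k$ vertices.

The same bounds hold for the height of the folklore variant, provided that it aggregates ordered lists, as k-FWL does. Indeed, its update then refines the oblivious one, and the $(k+1)$-systems of Appendix A.1 preserve its colors. Hence k-GOWL $\preceq$ k-GFWL $\preceq$ (k+1)-GOWL.

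## 6. Consequences for k-HNNs

Consider oblivious tuple-based k-HNNs whose initial features encode the initial colors. They are bounded by k-GOWL, and they match it with injective layers, an injective readout and sufficient depth (Zhang et al., 2025, Theorems 6.1 and 6.2). Thus, to separate all of $\mathfrak H(n,r)$ for fixed $r\ge r_0$, order $(4/11-\varepsilon)n$ is necessary and order $3n/8+o(n)$ is sufficient.

## 7. Conclusion

We located the end of the GWL hierarchy on hypergraphs of large fixed rank in an interval of length about $n/88$. Whether $4/11$ is the true limiting constant remains open, as does the constant for each small rank.

# A. Proof

## A.1. Systems of Partial Isomorphisms

Let $\mathcal A,\mathcal A'\in\mathfrak H(n,r)$ have vertex sets $V,V'$. A *partial isomorphism* is an injective partial map that preserves labels and hyperedge multiplicities. A *$k$-system* is a nonempty family of partial isomorphisms of size at most $k$ with two properties:

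- It is closed under restriction.
- For each member $\pi$ of size less than $k$, some bijection $f:V\to V'$ makes every $\pi\cup\{v\mapsto f(v)\}$ a member.

Unions, inverses and compositions of $k$-systems are $k$-systems. The members of the largest one are called *positions*, or *self-positions* when $\mathcal A'=\mathcal A$. Positions can thus be inverted, composed, and extended in domain or range up to size $k$.

To *pin* $u$ is to choose a position $u\mapsto u'$ and give both vertices the same fresh label. The pinned pair has a $(k-1)$-system, and each of its isomorphisms is an isomorphism of the original pair.

**Lemma A.1.** *For $k\ge\max(3,r)$, k-GOWL fails to distinguish $\mathcal A$ and $\mathcal A'$ if and only if they have a $k$-system.*

*Proof.* For $|Z|\ge2$, let $\mu(Z)$ be the multiplicity of $Z$, and let $d(Z)=\sum_{Z'\supseteq Z}\mu(Z')$ be its codegree. We first prove the statement for all $k\ge3$ with $d$ in place of $\mu$. By inclusion-exclusion, two tuples have the same initial color exactly when the entrywise map is well defined, is injective, and preserves labels and $d$.

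The equality patterns on a line reveal which position varies, because $k\ge3$. So an update records the *ordered* list of the $k$ line multisets. If the stable histograms agree, take all maps between equally colored tuples, together with their restrictions. A map of size less than $k$ omits some position, and the two corresponding lines supply its bijection. Conversely, induction on the iterations shows that the maps of a system preserve colors. Applying the bijections $k$ times then matches the histograms.

Finally, $\mu(Z)=\sum_{Z'\supseteq Z}(-1)^{|Z'\setminus Z|}d(Z')$, and both sums involve only sets of size at most $r$. For $k\ge r$, the bijections match the ordered extensions of $Z$ up to that size. A system therefore preserves $d$ if and only if it preserves $\mu$. ∎

## A.2. Proof of Theorem 5.1

Truncating a codegree-preserving system gives k-GOWL $\preceq$ (k+1)-GOWL. Also $k<n$, since a tuple listing all vertices determines the hypergraph.

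Suppose $k<r$. Label all vertices distinctly and choose $k+1$ of them. As hyperedges, take their subsets of size at least two: the even ones in $\mathcal A$ and the odd ones in $\mathcal A'$. The codegrees agree on all sets of size at most $k$, so k-GOWL fails. The initial colors of (k+1)-GOWL differ.

Suppose $k\ge r$. Among the non-isomorphic pairs with a $k$-system, choose one with the most distinct labels. Some label is repeated, since otherwise the label-preserving bijection would be an isomorphism. If the pair had a $(k+1)$-system, pinning a vertex with a repeated label would contradict our choice. ∎

## A.3. Proof of Theorem 5.2

**The gadget.** Fix $t\ge1$ and $\eta>0$. View $\Omega=[4]^t$ as the leaves of a 4-ary tree. Let $J$ be the group of tree automorphisms whose local permutation at every internal node is even.

Fix a surjective homomorphism $\mathrm{Alt}(4)\to\mathbb F_3$. Summing it over the local permutations at depth $j-1$ defines a homomorphism $\chi_j:J\to\mathbb F_3$. The map $\chi=(\chi_1,\dots,\chi_t)$ is onto $\mathbb F_3^t$.

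Let $E_j$ be the set of words whose $j$-th letter is $1$ or $2$. An even permutation preserving $\{1,2\}$ has order at most two, so the setwise stabilizer of $E_j$ lies in $\ker\chi_j$. We may therefore give the set $gE_j$ the *value* $\chi_j(g)$.

Put $w(0)=0$. For nonzero $\alpha\in\mathbb F_3^t$, put $w(\alpha)=2\cdot4^{j-1}$, where $j$ is the largest index with $\alpha_j\ne0$.

If $\alpha\cdot\chi$ vanishes on the pointwise stabilizer of $T\subseteq\Omega$, then $|T|\ge w(\alpha)$. Otherwise some node at depth $j-1$ has three child subtrees that avoid $T$, and $\alpha\cdot\chi$ is nonzero on their cyclic rotation. The mean of $w$ is

$$
\bar w=\sum_{j=1}^t\frac23\cdot3^{j-t}\cdot2\cdot4^{j-1}=\frac4{11}(1-12^{-t})\,4^t .
$$

**The equations.** Take $N$ gadgets, with $N$ large, and put $m=\lfloor\eta^2N\rfloor$. We construct a $0/1$ matrix $D$ over $\mathbb F_3$ with $m$ rows and columns $(i,j)\in[N]\times[t]$. Write $|y|$ for Hamming weight. We require:

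1. The rows sum to zero.
2. Each row has at most $L=L(t,\eta)$ ones, and at most one in each gadget.
3. If $m/3<|y|\le2m/3$, then $\sum_iw((yD)_i)\ge N(\bar w-3\eta4^t)$.

Let each column be a sum of $d$ independent uniformly random unit vectors, where $3\mid d$. This gives property 1.

Fix $y$ as in property 3. Each entry of $yD$ is a sum of $d$ independent terms, each zero with probability at least $1/3$ and nonzero with probability at least $1/3$. The entries thus approach the uniform distribution as $d$ grows, uniformly in $y$. Choose $d$ so that $\mathbb E\,w((yD)_i)\ge\bar w-\eta4^t$. By Hoeffding's inequality, the sum falls below $N(\bar w-2\eta4^t)$ for some such $y$ with probability at most $3^me^{-2\eta^2N}=o(1)$.

Call a gadget bad if it picks a row twice, or if it picks a row that is picked more than $L$ times in all. By Markov's inequality, this has probability at most $(td)^2/m+td(1+tdN/m)/L$. That is at most $\eta/2$ for a suitable $L$. So with probability at least $1/2$, at most $\eta N$ gadgets are bad. Setting their columns to zero gives all three properties.

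**The hypergraphs.** For $b\in\mathbb F_3^m$, the hypergraph $\mathcal A_b$ has vertices $[N]\times\Omega$, labeled by their first coordinate. It also has a uniquely labeled vertex $z_a$ for each row $a$. A nonzero row $a$ contributes all sets

$$
\{z_a\}\cup\bigcup_{D_{a,(i,j)}=1}\{i\}\times g_iE_j\qquad\text{whose values sum to }b_a .
$$

The rank is at most $1+L4^t$.

The group $J^N$ acts on the vertices, and $\chi$ extends to a surjection $J^N\to\mathbb F_3^{Nt}$. For a vertex set $T$, let $\Lambda(T)$ be the annihilator of the $\chi$-image of its pointwise stabilizer. Put

$$
Y(T)=\{y:\ |y|\le m/3,\ yD\in\Lambda(T)\}.
$$

Let $k<N(\bar w-3\eta4^t)$. If $|T|\le k$, property 3 shows that $Y(T)$ is closed under addition, so it is a subspace. Since $\mathbf 1\notin Y(\emptyset)$, we can choose $b$ orthogonal to $Y(\emptyset)$ with $\mathbf 1\cdot b=1$.

An isomorphism $\mathcal A_0\to\mathcal A_b$ would map the sets $\{i\}\times E_j$ of the nonzero columns to sets whose values solve $Dx=b$. Property 1 rules this out.

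**The system.** Take all maps $g|_T$ with $g\in J^N$, $|T|\le k$, and $(yD)\cdot\chi(g)=y\cdot b$ for all $y\in Y(T)$. This family contains the empty map and is closed under restriction.

If a subset of $T$ or its image is a hyperedge of row $a$, then the $a$-th unit vector lies in $Y(T)$. Hence $g$ shifts the sum of values by $b_a$. So the maps are partial isomorphisms from $\mathcal A_0$ to $\mathcal A_b$.

Let $|T|<k$, and let $O$ be an orbit of the pointwise stabilizer of $T$. By conjugation, $Y(T\cup\{v\})$ is the same for all $v\in O$. On this space, the linear form $y\cdot b-(yD)\cdot\chi(g)$ vanishes whenever $yD\in\Lambda(T)$. It therefore equals $(yD)\cdot\chi(u)$ for some $u$ fixing $T$ pointwise. Then $gu$ gives an admissible extension to every $v\in O$, and it maps $O$ onto $gO$. Doing this on each orbit yields the required bijection.

Finally, take $N=\lfloor n/(4^t+\eta^2)\rfloor$ and pad with uniquely labeled isolated vertices. For large $t$ and small $\eta$, Lemma A.1 gives the theorem. ∎

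## A.4. Proof of Theorem 5.3

Fix $r$ and a small $\varepsilon>0$, and let $n$ be large. Assume that $\mathcal A,\mathcal A'$ have a $k$-system with $k\ge(3/8+5\varepsilon)n$. We construct an isomorphism. Implied constants depend only on $r$ and $\varepsilon$.

### Step 0. Results from the literature

A *base* of a permutation group is a set with trivial pointwise stabilizer.

**(a)** A primitive group of degree $c$ that does not contain $\mathrm{Alt}(c)$ has a base of size at most $c/2$ (Bochert; see Dixon & Mortimer, 1996, Section 3.3).

**(b)** A primitive group $H$ of degree $b$ has a base of size at most $3b/8$, or contains $\mathrm{Alt}(b)$, or appears in the following table. Here $\beta$ is the base size, and $a$ bounds the index of the commutator subgroup.

| $b$ | $H$ | $\beta$ | $a$ |
|---|---|---|---|
| 5 | dihedral, $\mathrm{AGL}(1,5)$ | 2 | 4 |
| 6 | $\mathrm{PSL}(2,5)$, $\mathrm{PGL}(2,5)$ | 3 | 2 |
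| 7 | $\mathrm{PSL}(3,2)$ | 3 | 1 |
| 8 | $\mathrm{AGL}(3,2)$ | 4 | 1 |
| 9 | $\mathrm{P\Gamma L}(2,8)$ | 4 | 3 |
| 10 | $\mathrm{P\Sigma L}(2,9)$, $\mathrm{P\Gamma L}(2,9)$ | 4 | 4 |
| 12 | $M_{12}$ | 5 | 1 |

For $b\le13$, this is read from the list of primitive groups (Sims, 1970). For $b\ge14$, we use a theorem of Moscatiello & Roney-Dougal (2022), which relies on the classification of finite simple groups. It gives three cases:

- The base size is at most $\lceil\log_2b\rceil+1$, which is at most $3b/8$.
- $H=M_{24}$, with $b=24$ and base size $7$.
- $\mathrm{Alt}(u)^s\le H\le\mathrm{Sym}(u)\wr\mathrm{Sym}(s)$, acting on $s$-tuples of $j$-subsets.

Consider the last case. If $s=1$ and $2\le j\le u/2$, then $u\ge6$, and greedy separation of the $u$ points gives a base of size at most $u-1\le3b/8$. If $s\ge2$, put $d=\binom uj\ge3$. One tuple and $d-2$ of its variations in each coordinate form a base of size $1+s(d-2)\le3d^s/8$.

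**(c)** Suppose that at most $n$ indicators are functions of independent variables, and each variable affects at most $\rho$ of them. Their sum exceeds its mean by $\delta n$ with probability at most $e^{-2\delta^2n/\rho}$ (Gavinsky et al., 2015).

### Step 1. Removing large classes

The *class* $[x]$ consists of the vertices $y$ for which $x\mapsto y$ is a self-position.

**Lemma A.2.** *After pinning at most $2\varepsilon n$ vertices, there are a union $U$ of classes and a map $f_U:U\to V'$ with the following properties.*

1. *Each class outside $U$ has at most $n^{0.95}$ vertices.*
2. *For every position $\pi$ whose domain avoids $U$, the map $\pi\cup f_U$ is a partial isomorphism.*
3. *The same holds for self-positions, with $\mathrm{id}_U$ in place of $f_U$.*

*Proof.* Within this proof, positions refer to $K$-systems, where $K=\lfloor\varepsilon n\rfloor$. Pin a set $S$ that minimizes $|S|/\varepsilon+\sum_x\log_n|[x]|$, with classes computed after pinning. Then $|S|\le\varepsilon n$.

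Let $[x]_T$ be the class of $x$ under self-positions that extend $\mathrm{id}_T$. Pinning $T$ gives classes at least as fine as these. So for $|T|<K$, minimality yields

$$
\sum_x\log_n\frac{|[x]|}{|[x]_T|}\le\frac{|T|}{\varepsilon}. \tag{1}
$$

Write $Tx$ for $T\cup\{x\}$. Counting the pairs equivalent to $(x,y)$ over $T$ gives

$$
|[x]_T|\,|[y]_{Tx}|=|[y]_T|\,|[x]_{Ty}|. \tag{2}
$$

*Closure.* Call $x$ *big* if $|[x]|\ge n^{1/2}$. For $|T|=O(n^{0.1})$, let $\mathrm{cl}(T)$ be the set of big $x$ with $|[x]_T|\le|[x]|/2$. By (1), there are $O(n^{0.1}\log n)$ such vertices. Each then contributes at least $1/3$ to (1). Hence $|\mathrm{cl}(T)|\le M|T|$, where $M=\lceil3/\varepsilon\rceil$.

For big $x$ and $y\in\mathrm{cl}(Tx)$, identity (2) gives two rules:

- *Transitivity:* if $x\in\mathrm{cl}(T)$, then $y\in\mathrm{cl}(T)$.
- *Exchange:* if $y\notin\mathrm{cl}(T)$, then $x\in\mathrm{cl}(Ty)$.

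The sets $\mathrm{cl}(x)$ thus partition the big vertices into *bundles* of size at most $M$, which self-positions respect. Let $U_0$ be the union of the bundles that meet a class of size greater than $n^{0.95}$. It is a union of classes. By (2), each of them has size at least $n^{0.95}/M$.

*Claim.* If $|T|\le n^{0.1}$ and $y\in U_0\cap\mathrm{cl}(T)$, then $T$ meets the bundle of $y$.

Let $T_b$ be the big part of $T$. Let $D$ be the union of the classes of the other vertices of $T$, so $|D|\le n^{0.6}$. If $y\notin\mathrm{cl}(T_b)$, then each of the $\Omega(n^{0.95})$ vertices of $[y]_{T_b}$ has a class of size $O(n^{0.1})$ over $T_b\cup D$. This contradicts (1). We may therefore assume that $T$ consists of big vertices and is minimal with $y\in\mathrm{cl}(T)$.

Suppose $T=T_0xx'$ has at least two elements. By transitivity, $x\notin\mathrm{cl}(T_0)$ and $x'\notin\mathrm{cl}(T_0x)$. Put $s=\lceil n^{0.1}\rceil$. Choose $x_1,\dots,x_s\in[x]$ and then $x'_1,\dots,x'_s\in[x']$, each outside the closure of $T_0$ and the earlier choices. By exchange, none lies in the closure of $T_0$ and all the others.

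Each pair $(x_i,x'_j)$ is equivalent to $(x,x')$ over $T_0$, so it has a corresponding vertex $y_{ij}$. By exchange, $x_i\in\mathrm{cl}(T_0x'_jy_{ij})$ and $x'_j\in\mathrm{cl}(T_0x_iy_{ij})$. Hence the $y_{ij}$ are distinct. This gives $s^2\le3Ms$, a contradiction. So $|T|=1$, which proves the claim.

*Symmetries of a bundle.* Let $Y\subseteq U_0$ be a bundle disjoint from $T$. Let $H(Y|T)$ consist of the permutations $g$ of $Y$ for which $g\cup\mathrm{id}_T$ is a self-position. By the claim, its order is the same for all such bundles that meet a given class.

Start with $S_1=\emptyset$. Whenever adding at most $r$ items to $S_1$ shrinks some $H(Y|S_1)$, add them. An item is a vertex outside $U_0$, or a bundle of $U_0$ other than $Y$. There are at most $M!\,n^{0.05}$ steps, so $|S_1|=O(n^{0.05})$. Choose a map $\pi_1$ on $S_1$ from the remaining $(k-|S|)$-system, and put $U=U_0\setminus S_1$.

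*The map $f_U$.* An *image* of a bundle $Y\subseteq U$ is a set $\pi(Y)$ for a position $\pi\supseteq\pi_1$. Two images that meet coincide. To see this, pull one image back through an extension of the other position; the result is a bundle.

The bijection at $\pi_1$ shows that the images of any $j$ bundles of size $b$ cover at least $jb$ vertices. By Hall's theorem, the bundles have distinct images. Define $f_U$ on each bundle by a corresponding position.

Let $e$ have at most $r$ vertices, and let $\pi\supseteq\pi_1$ be a position on $S_1\cup(e\setminus U)$. We add the bundles of $U$ that meet $e$ one at a time, using $f_U$, and check that we keep a position. Let $T$ be the current domain and $Y$ the next bundle.

Extend the current position to a position $\pi'$ whose range contains $f_U(Y)$. Then $g=\pi'^{-1}f_U|_Y$ is a self-position compatible with $\mathrm{id}_{S_1}$. It maps $Y$ to a bundle disjoint from $T$. By the claim, some self-position $g'$ fixing $T$ also maps $Y$ to this bundle. Now $g'^{-1}g\in H(Y|S_1)=H(Y|T)$. So $g\cup\mathrm{id}_T$ is a self-position, and composing it with $\pi'$ completes the step.

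Pinning $S_1$ along $\pi_1$ gives properties 1 and 2. The same argument with identity maps gives property 3. ∎

From now on, positions refer to the largest $k'$-systems of the pinned hypergraphs, where $k'\ge(3/8+3\varepsilon)n$.

### Step 2. Local groups

Put $m=\lceil10/\varepsilon\rceil$ and $\ell=4r(m(m+2))^5$. A *window* is a union of at most $\ell$ classes outside $U$.

A *local group* $G$ assigns to each window $W$ a group $G_W$ of self-positions with domain $W$, so that all restriction maps are surjective. For an invariant subset $X$ of a window, $G_X$ denotes the induced group. We start with the local group of all self-positions.

A *block* is a subset of a class whose images under $G$ are equal to it or disjoint from it. To *mark* a block is to replace $G$ by its largest local subgroup that stabilizes the block. This subgroup exists because local subgroups generate a local subgroup. Each mark will be paid for in Step 4.

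A permutation outside $U$ is *real* if its extension by the identity is an automorphism of $\mathcal A$. Let $N_X$ be the group of real permutations of $X$ that preserve all marks. We write $\gamma_r$ for the $r$-th term of the lower central series.

**Lemma A.3.**

1. *Marking a $G$-invariant collection of blocks replaces every $G_W$ by a normal subgroup.*
2. *Real permutations that preserve the marks belong to $G$. Within a class, $G$-conjugates of real permutations are real.*
3. *Partition $V\setminus U$ into invariant sets, each inside a class. Let $Z$ be a union of at most three parts, and let $D\le G_Z$. Suppose that, for every other part $Y$, each element of $D$ extends to an element of $G_{Z\cup Y}$ that is trivial on $Y$. Then $\gamma_r(D)$ is real.*
4. *If $|X|\ge3$ and $\mathrm{Alt}(X)$ is real, then $\mathrm{Sym}(X)$ is real.*

*Proof.* For (1), the normal closures form a local subgroup that still stabilizes the blocks.

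For (2), a group of automorphisms restricts to a local group. A conjugate can be tested on one set of at most $r$ vertices at a time. Extend the conjugating element to a window covering that set outside $U$, and use Lemma A.2(3).

For (3), a set of at most $r$ vertices meets at most $r$ other parts $Y_1,\dots,Y_r$. Extend $d_1,\dots,d_r\in D$ to a common window so that $d_i$ is trivial on $Y_i$. The commutator $[d_1,\dots,d_r]$ is trivial on all the $Y_i$. By Lemma A.2(3), it preserves the multiplicity of the set.

For (4), $\mathrm{Alt}(X)$ is transitive on the subsets of $X$ of each size. This step uses that hyperedges are unordered. ∎

### Step 3. Decomposition into pieces

A *cell* is a block of size two, called a *pair*, or a block of size four whose Klein four-group of double transpositions is real, called a *Klein cell*. We partition $V\setminus U$ into invariant *pieces*. The *top* of a piece made of several cells is the group induced on its cells. Whenever a top becomes trivial, we split the piece into its cells.

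**Easy orbits.** Unprocessed fixed vertices become pieces. For any other unprocessed orbit $O$, choose a minimal block $B$ of size $b\ge2$, and let $H$ be the primitive group induced on it. If $B$ is a cell and $B\ne O$, choose a minimal larger block $B^+$. Its $c$ cells carry a primitive group $H^+$.

As long as one of the following rules applies to some orbit, process that orbit by the rule, and recompute the remaining orbits.

- If $H$ has a base of size at most $3b/8$, mark the vertices of such a base in each translate of $B$. All vertices of $O$ become pieces.
- If $O$ is a cell, make it a piece.
- If $H^+$ has a base of size at most $c/2$, mark the cells of such a base in each translate of $B^+$. All cells become pieces.
- If $H^+=\mathrm{Sym}(c)$ with $c\in\{3,4\}$ acts on Klein cells, mark $c-2$ cells in each translate of $B^+$. They become pieces, and the other two cells form a *double cell*.
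- If $H^+=\mathrm{Sym}(3)$ acts on pairs, mark each translate of $B^+$ as a *three-pair piece*. If $H^+=\mathrm{Sym}(4)$ acts on pairs, mark one pair in each translate. It becomes a piece, and the rest is a three-pair piece.

Our analysis of these pieces will allow arbitrary later passage to subgroups.

**Hard orbits.** By Step 0, each remaining orbit is of one of two kinds. In the first, $B$ is not a cell, and $H$ contains $\mathrm{Alt}(b)$ or is in the table. We call the translates of $B$ *primitive pieces*. In the second, $c\ge5$ and $H^+\ge\mathrm{Alt}(c)$. We call the translates of $B^+$ *families*. Mark all primitive pieces and families at once.

This marking and all later ones fall under Lemma A.3(1). The group of a primitive piece therefore stays subnormal in $H$. By inspection, it is then semiregular or contains the commutator subgroup of $H$. The top of a family is trivial or contains $\mathrm{Alt}(c)$.

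**Linked families.** Suppose the top of a family $X$ is determined by another piece $Y$. This means that every element of $G_{X\cup Y}$ that is trivial on $Y$ fixes all cells of $X$. Then $\mathrm{Alt}(c)$ is the unique nonabelian composition factor of $G_Y$. So $Y$ is a family with $c$ cells, or an almost simple primitive piece with at least $c$ vertices.

Mark $c-1$ cells of $X$, which is equivalent to marking all of them. If $Y$ is a family of Klein cells, mark $c-1$ of its cells instead. Both groups become solvable. Hence the families split, and a primitive partner gets the trivial group. Repeat this while possible.

For each surviving family $X$ and each other piece $Y$, the pointwise stabilizer of $Y$ now induces a normal subgroup of $G_X$ with solvable quotient. By Lemma A.3(3), the last term $P$ of the derived series of $G_X$ is real. It induces $\mathrm{Alt}(c)$ on the cells.

**Lemma A.4.** *For a family of pairs, $G_X/N_X$ has order dividing $4$. For a family of Klein cells, it has a normal subgroup of order dividing $3$ whose index divides $4$.*

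*Proof.* Let $E\le\mathbb F_p^c$ be invariant under $\mathrm{Alt}(c)$. We first show that $|E:[E,\mathrm{Alt}(c)]|\le p$. This is clear if all vectors of $E$ are constant. Otherwise, subtract from a vector its image under a suitable 3-cycle, obtaining a nonzero vector supported on three coordinates. Repeat with a 3-cycle through one nonzero and two zero coordinates. This gives a nonzero multiple of some $e_i-e_j$, so $[E,\mathrm{Alt}(c)]$ contains all vectors with sum zero.

Let $B_X$ be the kernel of the action on cells. The subgroup $B_XP$ has index at most two in $G_X$, and $P\le N_X$. For pairs, apply the observation to $B_X\le\mathbb F_2^c$.

For Klein cells, work modulo the real four-groups. The signs on the cells map $B_X$ into $\mathbb F_2^c$, with a kernel $E\le\mathbb F_3^c$. The sign layer contributes at most $2$ to the quotient.

Suppose $P\cap B_X$ has a nontrivial sign on one cell. Then it does on every cell, and Maschke's theorem gives $[E,P]=E$. Otherwise $P$ acts monomially on $\mathbb F_3^c$ through $\mathrm{Alt}(c)$. Since $\mathrm{Alt}(c-1)$ has no subgroup of index two, this is the permutation action after rescaling coordinates. So $E$ contributes at most $3$. ∎

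**Lemma A.5.** *For each piece, $G_X/N_X$ has composition length at most $5$. There is a normal subgroup $R_X\ge N_X$ such that $G_X/R_X$ is nilpotent and all $G_X$-chief factors between $N_X$ and $R_X$ are noncentral.*

*Proof.* Both properties pass to quotients, so we may factor out less than $N_X$. Nilpotent groups need no further argument for the second property.

A piece of Klein cells has, modulo $N_X$, order dividing $72$ and a normal elementary abelian Sylow 3-subgroup $E$. By Maschke's theorem, $[E,G_X]$ works.

A three-pair group lies in $\mathbb Z_2\wr\mathrm{Sym}(3)\cong\mathbb Z_2\times\mathrm{Sym}(4)$. If the top is $\mathrm{Sym}(3)$, take its intersection with $\mathrm{Alt}(4)$. If the top has order three, take its intersection with the four-group. Otherwise it is a 2-group.

For a primitive piece that is not semiregular, take the commutator subgroup. The semiregular cases are abelian. The lengths follow from the same descriptions. ∎

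**Aligned factors.** Call chief factors of $G_X/N_X$ and $G_Y/N_Y$ *aligned* if they have the same centralizer in $G_{X\cup Y}$. This is an equivalence relation.

While more than $m$ pieces have mutually aligned noncentral factors, mark all vertices of the smallest of them. Charge these marks evenly to the vertices of the others. Each of those pieces passes to a proper normal subgroup, and its $N_X$ is unchanged. A vertex is thus charged at most five times before its piece splits and five times afterwards, each time at most $1/m$.

This uses at most $\varepsilon n$ marks. Lemmas A.4 and A.5 remain valid. We now fix $G$, the pieces, and the subgroups $R_X$.

### Step 4. The price of a prime

Fix a prime $p$. For odd $p$, put $G^*=G$. For $p=2$, obtain $G^*$ by further marks. First mark every Klein cell that is a piece or part of a double cell. Then, while a three-pair piece has a top of order two, mark one of its moved pairs. Call the pieces of $G^*$ *units*.

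Choose a set $S$ with one *pebble* in each inclusion-minimal marked block. Choose it first for $p=2$, and use a subset of it for odd $p$. The self-positions compatible with $\mathrm{id}_S$ form a local group $\Gamma$. An element that fixes a vertex of a block stabilizes the block. Induction over the marks therefore gives $\Gamma\le G^*$.

The *variable* of a unit $X$ is the map from $G^*_X$ onto the largest $p$-group quotient of $G^*_X/N_X$. Let $Q_X$ be the image of $\Gamma_X$. By the descriptions in Step 3, it is abelian.

Choose a list $x_1,x_2,\dots$ in $X$ whose pointwise stabilizer in $\Gamma_X$ has trivial image. Let $Q_{X,i}$ be the image of the stabilizer of $x_1,\dots,x_{i-1}$. The *price* of $X$ is

$$
|S\cap X|+\sum_i\left(1-\frac1{|Q_{X,i}|}\right).
$$

We may instead declare $X$ a *follower* if its variable is a function of the variable of one non-follower. A follower pays only $|S\cap X|$.

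**Lemma A.6.** *The choices can be made so that the total price is at most $3n/8+\varepsilon n$.*

*Proof.* The marks for aligned factors account for $\varepsilon n$. Call a unit *exceptional* in the following two cases, and postpone it:

- $p=2$, $|X|\ge3$, and $G^*_X=\mathrm{Sym}(X)$ is not real.
- $p=3$, and $X$ is a primitive piece of size four with group $\mathrm{Alt}(4)$.

The other units have the following price bounds, where $j\in\{0,1\}$ is the number of pebbles.

| Unit | $p=2$ | $p$ odd |
|---|---|---|
| pair | $(1+j)/2$ | $j$ |
| Klein cell | $3/2$ | $(4+j)/3$ |
| double cell | does not occur | $8/3$ |
| three-pair piece | $2+j/4$ | $1$ |
| family of $c$ pairs | $3c/4$ | $1$ |
| family of $c$ Klein cells | $(5c+1)/4$ | $(4c+1)/3$ |
| primitive piece of size $b$ | $3b/8$ | $3b/8$ |

*Units of pairs.* The entries for a single pair are immediate. For a family or three-pair piece with $p=2$, the variable has at most four values. List one vertex in each unpebbled pair. Each costs at most $3/4$, and the last costs at most $1/2$. For odd $p$, one vertex leaves a trivial variable.

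*Units of Klein cells, $p$ odd.* The variable has at most three values. For a double cell, this holds because an element swapping the cells acts nontrivially on $\mathbb F_3^2$. Fixing two vertices per cell leaves a 2-group, and each listed vertex costs at most $2/3$.

*Units of Klein cells, $p=2$.* A non-exceptional single cell with a nontrivial variable has a dihedral group. One vertex besides its pebble suffices, at cost $1/2$.

In a family, first list one vertex in each unpebbled cell, at cost at most $3/4$ each. The image then has order at most two. We show that at most $c$ more vertices make it trivial.

- If the kernel $B_X$ induces 2-groups on the cells, use one more vertex per cell.
- If all cell signs agree on $B_X$, use two more vertices in one cell.
- Otherwise $E\ne0$ in the proof of Lemma A.4, and the signs are pairwise different by primitivity. The coordinates are then non-isomorphic $B_X$-modules, so $E=\mathbb F_3^c$. Also $[B_X,P]$ has nontrivial signs, so $E=[E,P]$ is real. By Lemma A.3(4), all of $B_X$ is real, and no vertex is needed.

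*Primitive pieces.* If the group is semiregular or the variable is trivial, the price is $1$. The remaining non-exceptional cases come from the table in Step 0. Their price is at most $1+(\beta-1)(1-1/a)\le3b/8$.

*Exceptional units.* Each has one pebble and a variable with $p$ values. Its list costs at most $(|X|-2)/2$ for $p=2$, and at most $2/3$ for $p=3$. Group together the exceptional units whose variables determine each other. We show that each such set $\mathcal C$ pays at most $3/8$ per vertex.

If the action on a unit $Y$ determines the common variable, then so does the variable of $Y$, because $N_Y$ acts trivially elsewhere. If some such $Y$ is non-exceptional, make all members of $\mathcal C$ its followers. Each then pays $1\le3|X|/8$.

Otherwise, no unit outside $\mathcal C$ determines the variable. Every proper normal subgroup of an exceptional group lies in the kernel of its variable. If $\mathcal C=\{X\}$, Lemma A.3(3) therefore applies with $D=G^*_X$. For $p=2$, it makes $\mathrm{Alt}(X)$ real, and hence $\mathrm{Sym}(X)$. For $p=3$, it makes $X$ a Klein cell. Both are excluded, so $|\mathcal C|\ge2$.

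Let all other members follow a smallest member. A member of size $b\ge4$ has slack $3b/8-1\ge(b-2)/4\ge1/2$, and a member of size three has slack $1/8$. This pays for the one list, unless $\mathcal C$ consists of $s\in\{2,3\}$ units of size three.

In that case, the even elements on their union form a group $E\le\mathbb F_3^s$. Each odd element inverts $E$ and normally generates the whole group. By Lemma A.3(3), $E$ is real, so $E\ne\mathbb F_3^s$ by Lemma A.3(4). Each of the $|E|<3^s$ odd elements fixes exactly one transversal of the units. Place the pebbles on a transversal fixed by none of them. Then every $Q_X$ with $X\in\mathcal C$ is trivial.

*Summation.* A collection of $c$ pair units with $j$ pebbles pays at most $(c+j)/2$. A collection of $c$ Klein cells, single or in double cells, with $j$ pebbles pays at most $(4c+j)/3$ for odd $p$. For $p=2$, it is charged at most $3c/2$. Together with the table, this gives $3/8$ per vertex for everything except linked families.

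In a linked couple, the family with $c-1$ marked cells exceeds its share by at most $(c-2)/4$ if its cells are pairs. If they are Klein cells, the excess is at most $(c-2)/6$ and occurs only for odd $p$. A partner family has one pebble, so it saves at least this amount, by our preference for marking Klein cells. A primitive partner saves at least $3c/8-1\ge(c-2)/4$. Each partner is used only once. ∎

### Step 5. Solving modulo the subgroups $R_X$

Fix a position $\pi$ on the set $S$ for $p=2$, and use its restriction for odd $p$. Let $\mathcal P_W$ consist of the positions on $W$ that are compatible with $\pi$. They all have the same range and form a coset of $\Gamma_W$.

Put $\mathcal F_W=\mathcal P_WG_W$. This coset of $G_W$ consists of positions and does not depend on $p$. Restriction maps between these cosets are surjective.

An *assignment* chooses $f_X\in\mathcal F_X$ for every piece. Given normal subgroups $D_X$ of the $G_X$, call it *$j$-consistent modulo $D$* if the following holds. For each union $W$ of at most $j$ pieces, some $\varphi\in\mathcal F_W$ satisfies $\varphi|_X\in f_XD_X$ for all $X\subseteq W$. We call $\varphi$ a *witness*.

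**Lemma A.7.** *There is an assignment that is $\ell/4$-consistent modulo $R$.*

*Proof.* Fix $p$. Choosing a reference element of each $\mathcal P_X$ gives every element of $\mathcal P_X$ a value in $Q_X$. Let $Q$ be the product of the $Q_X$ over the non-followers. The values attained by $\mathcal P_W$ define a coset $L_W\subseteq Q$, with no constraint outside $W$. We show that these cosets have a common element.

Suppose they do not. By duality for finite abelian groups, there are characters $\psi_1,\dots,\psi_t$ of $Q$, one for each window, with two properties. Each $\psi_i$ has a constant value $\zeta_i$ on its coset $L_W$. Moreover, $\prod_i\psi_i=1$ while $\prod_i\zeta_i\ne1$.

For a character $\psi$, let $T(\psi)$ contain the listed vertex $x_i$ of $X$ exactly when $\psi$ is nontrivial on $Q_{X,i}$. This selects an initial segment of each list, and $\psi$ is trivial on the image of its stabilizer. So $\psi$ has a well-defined value at each position on $S\cup T(\psi)$ that extends $\pi$.

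Choose independent uniform exponents $y_i$ modulo the exponent of $Q$. Change the exponent vector from $\mathbf 0$ to $y$, and then from $y$ to $\mathbf 1$, one coordinate at a time. The corresponding characters are

$$
\prod_{i\le j}\psi_i^{y_i}\qquad\text{and}\qquad\prod_{i>j}\psi_i^{y_i-1}.
$$

Each is uniform on a subgroup. It is therefore nontrivial on $Q_{X,i}$ with probability at most $1-1/|Q_{X,i}|$. Each exponent affects at most $\ell n^{0.95}$ listed vertices, and $t=n^{O(1)}$. By Lemma A.6 and Step 0(c), some choice of $y$ gives $|S|+|T(\psi)|\le3n/8+2\varepsilon n$ at every step.

We claim that the character with exponent vector $z$ has value $\prod_i\zeta_i^{z_i}$ at all its positions. This holds initially. Consecutive characters $\psi,\psi'$ differ by a power of one $\psi_i$, supported on a window $W$. Extend any position on $S\cup T(\psi')$ to $W$; its size stays below $k'$. The extension also covers $T(\psi)$, which proves the induction step. At the end, the trivial character has value $\prod_i\zeta_i\ne1$, a contradiction.

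A common element of the cosets also determines the values of the followers. Each piece has at most three units. So any $\ell/4$ pieces fit into a window together with the units that they follow.

The values on the units of a piece $X$ determine its value in the Sylow $p$-factor of $G_X/R_X$. This is immediate if $X$ is a unit. If $X$ was split for $p=2$, an element with trivial variables has odd order modulo $N_X$. We thus have a consistent choice for each Sylow factor.

These choices combine, because the image of $G_W$ in $\prod_XG_X/R_X$ is nilpotent and hence the direct product of its Sylow subgroups. ∎

### Step 6. Lifting through the noncentral factors

Choose $G_X$-chief series $R_X=R_X^0\ge\dots\ge R_X^5=N_X$, padded with trivial factors.

**Lemma A.8.** *If an assignment is $m(m+2)j$-consistent modulo $R^i$, where $m(m+2)j\le\ell$, then some assignment is $j$-consistent modulo $R^{i+1}$.*

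*Proof.* Put $L_X=R_X^i/R_X^{i+1}$. Group the pieces with $L_X\ne1$ by alignment of these factors, and put each other piece in a group by itself. By Step 3, each group $C$ has at most $m$ pieces.

For $W\supseteq C$, let $\Lambda(C,W)\subseteq\prod_{X\in C}L_X$ consist of the images of $f^{-1}\varphi$ over all witnesses $\varphi$ on $W$. It is a coset of a $G_W$-invariant subgroup, and it can only shrink as $W$ grows.

Consider an invariant subgroup of this product. Its elements that are trivial on the earlier coordinates project onto either $1$ or $L_X$ in the next coordinate. A chain of invariant subgroups therefore has at most $m$ strict steps.

Start with $W_0=C$. If some $W\supseteq C$ with at most $mj$ pieces has $\Lambda(C,W_0)\not\subseteq\Lambda(C,W)$, replace $W_0$ by $W_0\cup W$. The coset shrinks strictly and stays nonempty, so this happens at most $m$ times. Hence some $\lambda_C$ lies in all these sets $\Lambda(C,W)$. Multiply the $f_X$ with $X\in C$ by representatives of $\lambda_C$, and do this for every $C$.

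Now let $W$ be a union of at most $j$ groups. The witnesses for the old assignment give a coset of an invariant subgroup $H\le\prod_{X\subseteq W}L_X$. Factors in different groups have different centralizers, so they are not $G_W$-isomorphic. By Goursat's lemma and the Jordan-Hölder theorem, $H$ is the product of its projections to the groups. A single witness therefore realizes all the chosen $\lambda_C$. ∎

Apply Lemma A.8 five times to the assignment of Lemma A.7. The result $f$ is $r$-consistent modulo $N$. Since $\prod_XN_X\le G_W$, the restriction of $f$ to any $r$ pieces is a position.

By Lemma A.2, the map $f\cup f_U$ is a partial isomorphism on every set of at most $r$ vertices. It is therefore an isomorphism from $\mathcal A$ to $\mathcal A'$. Lemma A.1 gives $h(n,r)\le\lceil(3/8+5\varepsilon)n\rceil$ for all large $n$, and $\varepsilon$ was arbitrary. ∎
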